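# Spatial Queues with Nearest Neighbour Shifts of Growing Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $N$ servers independently and uniformly in $[0,1]^d$, with $d$ fixed, and let each customer move, with probability $p$, to one of the $k$ servers nearest to the one at which it arrived. For fixed $k$, Kumar and Leskelä proved a law of large numbers and a central limit theorem for the fraction of overloaded servers, and gave a load below which no server is overloaded. We extend their limit theorems to every sequence $k=o(N)$. When $k\to\infty$ and the spare capacity is on the scale $p/\sqrt k$, the limiting fraction and variance are explicit, and the variance is positive. When $k/\log N\to c\in[0,\infty]$, we determine the exact load at which overloaded servers appear. It equals the fixed-$k$ threshold for small $c$ and is strictly larger for large $c$, but it stays below one.

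## 1 Introduction

When the servers of a queueing system are scattered in space, a customer who declines one server usually tries another nearby. Some servers have more such neighbours than others, so these moves distribute the load unevenly even when every server receives the same demand.

Charging stations for electric vehicles are an example. A driver may know only the closest alternative station, or may be shown a list of the $k$ closest. A longer list should even out the load. The operator needs to know how much spare capacity a given $k$ requires, and whether a large enough $k$ removes overload altogether.

These are questions about the in-degrees of the $k$-nearest neighbour ($k$-NN) graph. For fixed $k$, the in-degree of a typical node was studied in [14, 18]. Stabilization methods give central limit theorems [17, 1], rates of convergence [10] and moderate deviations [4] for statistics of this graph, with constants that depend on $k$.

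Another line of work lets $k$ grow. Penrose [15] proved a central limit theorem for the empirical distribution of $k$-NN distances, for $1\ll k\ll N^{2/3}$ in the uniform case. Chatterjee [5] gave normal approximation bounds for nearest neighbour statistics with errors polynomial in $k$. Kanekar [8] proved an unconditional central limit theorem for a Poissonized two-sample statistic when $k=o(N^{1/4})$. Balister, Bollobás, Sarkar and Walters [2] studied connectivity and nodes of in-degree zero for $k\asymp\log N$. To our knowledge, these results do not cover the in-degree counts for all $k=o(N)$, or the largest in-degree.

The closest work is that of Kumar and Leskelä [9], who introduced the model. Using the subgraph count theorem of Bahadır and Ceyhan [1], they showed for fixed $k$ that the fraction of overloaded servers converges almost surely and has Gaussian fluctuations. They evaluated the constants only for $k=1$. They also showed that no server is overloaded when the load is at most $1/(1-p+p\alpha_d)$, where $\alpha_d$ is a kissing-type number.

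We improve both parts of their theorem, in fixed dimension and for $k=o(N)$. The limit theorems hold throughout this range, with fluctuations on the scale $\sqrt{k/N}$. As $k\to\infty$ the constants become explicit and give a square-root rule for the spare capacity. When $k/\log N\to c$, the exact overload threshold is obtained by replacing $\alpha_d$ with a constant $\Gamma_d(c)$, defined by a variational problem. As $c$ grows, it decreases from $\alpha_d$ to a limit strictly between $1$ and $\alpha_d$.

Two ideas follow Penrose's treatment of degrees in random geometric graphs [15, 16]: approximating degrees by a Gaussian field, and comparing the contributions of the faces of the cube. The main new step is to linearize the in-degree, which, unlike the degree in those graphs, is not the number of points in a fixed set. We pass from Poisson to binomial samples by conditioning and a change of measure, a method that goes back to Le Cam [12].

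Section 2 describes the model and states the results. Section 3 develops the estimates on nearest neighbour graphs. Sections 4 and 5 contain the proofs for general dimension and for one dimension. Section 6 evaluates some constants, and Section 7 lists open questions.

## 2 System model and main results

### 2.1 Model description

The server locations $X_1,\dots,X_N$ are independent and uniform in $[0,1]^d$. Each server has service rate $\mu>0$ and receives a stationary stream of exogenous arrivals of rate $\lambda>0$. Let $1\le k<N$ and $0<p\le 1$.

**Definition 2.1** ([9]). In the *$(k,p)$-NNS strategy*, a customer stays at its server of arrival with probability $1-p$. Otherwise it joins one of the $k$ nearest other servers, chosen uniformly.

Let $d_{\rm in}(i)$ be the number of servers that have $i$ among their $k$ nearest neighbours. Customers join queue $i$ at rate $\lambda(1-p+p\,d_{\rm in}(i)/k)$, and the server is *overloaded* if this rate exceeds $\mu$. The fraction of overloaded servers is therefore
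$$
\mathcal O_N=\frac1N\,\bigl|\{i:d_{\rm in}(i)>\theta\}\bigr|,\qquad \theta=\gamma k,\qquad \gamma=1+\frac1p\Bigl(\frac\mu\lambda-1\Bigr).
$$
Let $\alpha_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than one. Almost surely, $d_{\rm in}(i)\le\alpha_dk$ for all $i$ [1].

Throughout, $d$ is fixed, $N\to\infty$ and $k=k_N=o(N)$. We write *whp* for "with probability tending to one".

### 2.2 Main results for general dimension

Let $B(x,r)$ be the open Euclidean ball. Let $m$ be Lebesgue measure normalized by $m(B(0,1))=1$, and let $\omega$ be the uniform probability measure on the unit sphere. Define
$$
g(z)=\mathbf 1\{|z|<1\}-\omega\{u:|z-u|<1\},\qquad \tau_d^2=\int g^2\,dm,\qquad \rho(x)=\frac1{\tau_d^{2}}\int g(z)g(z-x)\,m(dz),
$$
$$
\sigma_d^2(t)=\int_{\mathbb R^d}\int_0^{\rho(x)}\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\,m(dx),\qquad \sigma_d^2(\pm\infty)=0 .
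$$
Let $q_{d,k}(\theta)$ be the probability that a point added to a homogeneous Poisson process on $\mathbb R^d$ has in-degree greater than $\theta$ in the $k$-NN graph. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 2.1.** *Let $k=o(N)$, let $\lambda,\mu,p$ depend arbitrarily on $N$, and put $s_N^2=(N/k)\operatorname{Var}\mathcal O_N$.*

*(i) We have $\mathcal O_N-q_{d,k}(\theta)\to0$ in probability, and almost surely if $k\le N^{1-\varepsilon}$ for some $\varepsilon>0$. The sequence $s_N$ is bounded, and the $2$-Wasserstein distance between the law of $\sqrt{N/k}\,(\mathcal O_N-\mathbb E\mathcal O_N)$ and $\mathcal N(0,s_N^2)$ tends to zero. If $k$ and $\theta$ are constant, then $s_N$ converges.*

*(ii) Suppose that $k\to\infty$ and*
$$
t_N:=\frac{\sqrt k}{p\,\tau_d}\Bigl(\frac\mu\lambda-1\Bigr)\to t\in[-\infty,\infty].
$$
*Then $q_{d,k}(\theta)\to1-\Phi(t)$ and $s_N^2\to\sigma_d^2(t)$. Hence*
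$$
\mathcal O_N\xrightarrow{\ \mathbb P\ }1-\Phi(t),\qquad \sqrt{N/k}\,(\mathcal O_N-\mathbb E\mathcal O_N)\xrightarrow{\ d\ }\mathcal N(0,\sigma_d^2(t)).
$$
*Moreover, $\sigma_d^2(t)>0$ for every finite $t$.*

For constant parameters, part (i) gives the limit theorems of [9, Theorem 2.1]. By part (ii), the service rate $\mu=\lambda(1+tp\tau_d/\sqrt k)$ leaves a limiting fraction $1-\Phi(t)$ of the servers overloaded.

If $\lambda<\mu$ are fixed and $k\to\infty$, both limits in part (ii) are zero. The next two theorems describe this case. For $0\le j\le d$, let $K_j=[0,\infty)^j\times\mathbb R^{d-j}$, which is the shape of the cube near a face of codimension $j$. For a measure $\nu=f\,m$ on $K_j$ and $x\in K_j$, put
$$
H(\nu)=\int_{K_j}(f\log f-f+1)\,dm,\qquad F(\nu,x)=\nu\bigl\{y:\nu(B(y,|y-x|))\le1\bigr\}.
$$
Thus $kF(\nu,x)$ is the in-degree at $x$ when the servers are spread according to $k\nu$. Define
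$$
G_j(h)=\sup\{F(\nu,x):x\in K_j,\ H(\nu)\le h\},\qquad \Gamma_d(c)=\max_{0\le j\le d}G_j\Bigl(\frac{d-j}{cd}\Bigr)\quad(0<c\le\infty),
$$
and set $\Gamma_d(0)=\alpha_d$. The numbers $\beta_j=G_j(0)$ involve only the measure $m$ on $K_j$.

**Theorem 2.2.** *Let $k=o(N)$ and $k/\log N\to c\in[0,\infty]$.*

*(i) We have $\max_i d_{\rm in}(i)/k\to\Gamma_d(c)$ in probability. Hence, for fixed $\lambda,\mu,p$,*
$$
\mathbb P(\mathcal O_N=0)\to\begin{cases}1,&\text{if }\ \lambda/\mu<1/(1-p+p\,\Gamma_d(c)),\\ 0,&\text{if }\ \lambda/\mu>1/(1-p+p\,\Gamma_d(c)).\end{cases}
$$

*(ii) The function $\Gamma_d$ is continuous and nonincreasing on $[0,\infty]$, and equals $\alpha_d$ on $[0,c_0]$ for some $c_0>0$. Furthermore,*
$$
1=\beta_0<\beta_1\le\dots\le\beta_d=\Gamma_d(\infty)<\alpha_d .
$$

So the threshold of [9] is exact for $k\le c_0\log N$, and is strictly too small once $k/\log N$ is large. Above the threshold we can also estimate the size of $\mathcal O_N$. Let
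$$
I_j(\gamma)=\inf\{h\ge0:G_j(h)>\gamma\}\in[0,\infty].
$$
These functions are nondecreasing, so they are continuous outside a countable set.

**Theorem 2.3.** *Let $k\to\infty$, $k=o(N)$ and $k/\log N\to c$. Fix $\lambda,\mu,p$ with $1<\gamma<\Gamma_d(c)$.*

*(i) If $c<\infty$ and $I_0,\dots,I_d$ are continuous at $\gamma$, then*
$$
\frac1k\log\mathcal O_N\xrightarrow{\ \mathbb P\ }-\min_{0\le j\le d}\Bigl(I_j(\gamma)+\frac j{cd}\Bigr),
$$
*where the minimum means $I_0(\gamma)$ when $c=0$.*

*(ii) If $c=\infty$ and $\beta_{j-1}<\gamma<\beta_j$, then there is a constant $C$ such that whp*
$$
C^{-1}(k/N)^{j/d}\le\mathcal O_N\le C(k/N)^{j/d}.
$$

### 2.3 Main results for one dimension

On the line the threshold can be computed. Let $J(\gamma)=\gamma\log\gamma+(2-\gamma)\log(2-\gamma)$ on $[0,2]$, and let $J^{-1}$ be the inverse of its restriction to $[1,2]$.

**Corollary 2.4.** *For $d=1$,*
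$$
\Gamma_1(c)=\begin{cases}2,&c\le1/\log4,\\ J^{-1}(1/c),&1/\log 4<c<2/\log(27/16),\\ 3/2,&c\ge2/\log(27/16).\end{cases}
$$
*If $\lambda=\mu$, $k\to\infty$ and $k=o(N)$, then $\mathcal O_N\to\frac12$ in probability, and the limiting variance in Theorem 2.1 is*
$$
\sigma_1^2(0)=\frac1{2\pi}\Bigl(\frac{32}{15}\bigl(\arcsin\tfrac14+\sqrt{15}\bigr)-\frac8{\sqrt3}-\frac{2\pi}{45}-4\Bigr)\approx0.00684 .
$$

We also record an elementary exact formula. For $k=1$ and $1\le\theta<2$ it gives the value $1/4$ of [9, Theorem 2.2].

**Proposition 2.5.** *For $d=1$ and $N\ge2k+2$,*
$$
\mathbb E\mathcal O_N=\Bigl(1-\frac{2k+2}N\Bigr)\mathbb P\bigl(\mathrm{Bin}(2k,\tfrac12)>\theta\bigr)+\frac2N\sum_{i=0}^k\mathbb P\bigl(i+\mathrm{Bin}(k,\tfrac12)>\theta\bigr).
$$

## 3 Nearest neighbour graphs

Put $n=N/k$, and rescale the cube to $\Lambda=[0,L]^d$ with $m(\Lambda)=n$. Then $L\asymp n^{1/d}\to\infty$. Let $\xi$ be the set of rescaled server locations, and let $\eta$ be a Poisson process on $\mathbb R^d$ with intensity $km$. We identify point sets with counting measures. Write
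$$
Q_z=z+[0,1)^d\quad(z\in\mathbb Z^d),\qquad W(f)=k^{-1/2}\Bigl(\int f\,d\eta-k\int f\,dm\Bigr),\qquad W(A)=W(\mathbf 1_A).
$$
The positive constants $C$ and $a$ may change from line to line. They depend only on $d$ and on their subscripts.

### 3.1 Poisson processes

We use three standard facts.

- **Fact 1** (Mecke formula [11]). For $f\ge0$, we have $\mathbb E\sum_{x\in\eta}f(x,\eta)=k\int\mathbb Ef(x,\eta\cup\{x\})\,m(dx)$.

- **Fact 2** (Gaussian limits). As $k\to\infty$, finitely many variables $W(f)$, with $f$ bounded and compactly supported, converge jointly in law to centred Gaussian variables $W_\infty(f)$ with covariances $\int ff'\,dm$. For balls $B,B'$ inside a fixed box, $\sup_B|W(B)|$ is bounded in probability, and for every $\varepsilon>0$,
$$
\lim_{\delta\to0}\limsup_{k\to\infty}\mathbb P\Bigl(\sup_{m(B\triangle B')\le\delta}|W(B)-W(B')|>\varepsilon\Bigr)=0.
$$
This is the Donsker theorem for the Vapnik–Chervonenkis class of balls [19], applied given the number of points in the box.

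- **Fact 3** (large deviations [6, 13]). Let $V$ be a compact box, and let $\mathcal M(V)$ be the space of finite measures on $V$ with the weak topology. Then $\eta|_V/k$ satisfies the large deviation principle in $\mathcal M(V)$ with speed $k$. The rate function is $H_V(\nu)=\int_V(f\log f-f+1)\,dm$ if $\nu=fm$, and $\infty$ otherwise. It has compact level sets.

The next lemma transfers results from $\eta$ to $\xi$.

**Lemma 3.1.** *Let $U\subset\Lambda$ be a Borel set with $u_N=m(U)/n<1$. The law of $\xi\cap U$ has a density $\ell_N(\eta(U))\le C(1-u_N)^{-1/2}$ with respect to the law of $\eta\cap U$. If $u_N\to u<1$ and $(i_N-u_NN)/\sqrt N\to z$, then*
$$
\ell_N(i_N)\to(1-u)^{-1/2}e^{-z^2/(2(1-u))}.
$$

*Proof.* The process $\xi$ has the law of $\eta\cap\Lambda$ given $\eta(\Lambda)=N$. Hence
$$
\ell_N(i)=\frac{\mathbb P(\mathrm{Poi}((1-u_N)N)=N-i)}{\mathbb P(\mathrm{Poi}(N)=N)}.
$$
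Both claims follow from Stirling's formula. ∎

### 3.2 $k$-NN graph

For a locally finite set $\chi$, a point $x$ and $r\in(0,\infty]$, let
$$
D_r(x,\chi)=\bigl|\{y\in\chi:\ 0<|y-x|\le r,\ \chi(B(y,|y-x|))\le k\}\bigr|,\qquad D=D_\infty .
$$
In the absence of ties, $D(x,\chi)$ is the in-degree of $x$ in the $k$-NN graph of $\chi\cup\{x\}$. The count $D_r(x,\chi)$ is nondecreasing in $r$. It depends only on the points of $\chi\setminus\{x\}$ in $B(x,2r)$.

**Lemma 3.2.** *There is an integer $r_0=r_0(d)\ge2$ with the following property. Let $\chi$ be $\eta$, or $\eta\cap\Lambda$, or a set of $N-1$ independent uniform points in $\Lambda$. Then, for $x\in\Lambda$ and $r\ge r_0$,*
$$
\mathbb P\bigl(D(x,\chi)\ne D_r(x,\chi)\bigr)\le Ce^{-akr^d}.
$$

*Proof.* If the counts differ, some $y\in\chi$ has $|y-x|>r$ and $\chi(B(y,|y-x|))\le k$. Let $y'$ be the point of the segment $[x,y]$ at distance $r$ from $x$. Then $B(y',r)$ lies in $B(y,|y-x|)\cap B(x,2r)$.

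This ball contains a cube of side $r/(2\sqrt d)$ with a vertex at $y'$. When $\chi\subset\Lambda$, we have $y'\in\Lambda$ and $r<\sqrt d\,L$, so the cube can be taken inside $\Lambda$. It contains a cell of the grid of mesh $r/(4\sqrt d)$, and this cell has at most $k$ points of $\chi$.

There are at most $C$ candidate cells in $B(x,2r)$. The count in each is Poisson or binomial with mean at least $akr^d$, which exceeds $2k$ for $r\ge r_0$. Chernoff's bound completes the proof. ∎

For a Borel set $A\subset\Lambda$, let $\mathcal I(A)=\{z:Q_z\cap A\neq\emptyset\}$ and
$$
T_r(A)=k^{-1}\bigl|\{x\in\xi\cap A:D_r(x,\xi)>\theta\}\bigr|.
$$
Then $T_\infty(\Lambda)=n\mathcal O_N$. Write $\|Y\|^\circ_\kappa$ for the $L^\kappa$ norm of $Y-\mathbb EY$.

**Proposition 3.3.** *For even $\kappa\geq 2$ and integers $r\in[r_0,L/8]$, uniformly in $k$ and $\theta$,*
$$
\|T_r(A)\|_\kappa^\circ\le C_\kappa\sqrt{r^d|\mathcal I(A)|},\qquad \|T_\infty(\Lambda)-T_r(\Lambda)\|_\kappa^\circ\le C_\kappa\sqrt n\,e^{-a_\kappa r^d}.
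$$

*Proof.* Let $\psi(x,\chi)\in\{0,1\}$ depend only on $x$ and the points of $\chi\setminus\{x\}$ in $B(x,2r)$. Suppose that $\mathbb E\psi(x,\eta\cap\Lambda)\le\delta$ for $x\in\Lambda$, and put $S(\chi)=k^{-1}\sum_{x\in\chi\cap A}\psi(x,\chi)$. We claim that
$$
\|S(\xi)\|_\kappa^\circ\le C_\kappa\sqrt{r^d|\mathcal I(A)|}\;\delta^{1/(2\kappa)}.\tag{1}
$$

Let $Y_z$ be the contribution of $Q_z$ to $S(\eta\cap\Lambda)$. Fact 1 gives $\mathbb EY_z\le C\delta$. Also $0\le Y_z\le\eta(Q_z)/k$, and all moments of the upper bound are bounded uniformly in $k$. Hence
$$
\mathbb EY_z^\kappa\le(\mathbb EY_z\cdot\mathbb EY_z^{2\kappa-1})^{1/2}\le C_\kappa\delta^{1/2}.
$$
The $Y_z$ are independent within each of the $(4r+1)^d$ residue classes of $z$ modulo $4r+1$. Apply the Marcinkiewicz–Zygmund inequality in each class, and sum using Cauchy–Schwarz. This proves (1) with $\eta\cap\Lambda$ in place of $\xi$.

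To pass to $\xi$, we may split $A$ and assume that it lies on one side of the hyperplane $x_1=L/2$. Then $S$ depends only on the points in a slab occupying at most three quarters of $\Lambda$. By Lemma 3.1, the $L^\kappa$ norm of $S(\xi)-\mathbb ES(\eta\cap\Lambda)$ is at most $C\|S(\eta\cap\Lambda)\|^\circ_\kappa$. Recentring costs at most a factor of two, so (1) follows.

Taking $\psi=\mathbf 1\{D_r>\theta\}$ and $\delta=1$ gives the first bound. For the second, let $r_*=\lfloor L/8\rfloor$. For $r\le s<r_*$, apply (1) with radius $s+1$ to $\psi=\mathbf 1\{D_s\le\theta<D_{s+1}\}$. Lemma 3.2 allows $\delta=Ce^{-aks^d}$, and summing over $s$ bounds $T_{r_*}(\Lambda)-T_r(\Lambda)$ as required.

Finally, $T_\infty(\Lambda)-T_{r_*}(\Lambda)$ lies in $[0,N]$ and is nonzero with probability at most $CNe^{-akr_*^d}$. Since $kr_*^d\asymp N$, its $L^\kappa$ norm is at most $C_\kappa e^{-a_\kappa r^d}$. ∎

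The next result is the linearization behind Theorem 2.1(ii). The first term of $g$ accounts for the number of servers near $x$. The second accounts for the fact that a server in a crowded area finds its $k$ neighbours before reaching $x$.

**Proposition 3.4.** *Fix $x,w\in\mathbb R^d$ and $r\in[r_0,\infty)$, and let $\chi$ be $\eta$ or $\eta\cup\{w\}$. As $k\to\infty$,*
$$
\frac{D_r(x,\chi)-k}{\sqrt k}-W\bigl(g(\cdot-x)\bigr)\xrightarrow{\ \mathbb P\ }0 .
$$

*Proof.* Take $x=0$. For $|y|\le r$ put
$$
S(y)=k^{-1/2}\bigl(\chi(B(y,|y|))-k|y|^d\bigr).
$$
A point $y\in\chi$ with $0<|y|\le r$ is counted by $D_r(0,\chi)$ if and only if
$$
|y|^d\le1-S(y)/\sqrt k.\tag{2}
$$

Fix $\varepsilon>0$. By Fact 2 there are $M$ and $\delta\in(0,1)$ such that, for large $k$, the following event has probability at least $1-\varepsilon$:
$$
\sup|S|\le M,\qquad |S(y)-S(y')|\le\varepsilon\ \text{ whenever }|y-y'|\le2\delta .
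$$
The extra point $w$ does not matter here, because it changes $S$ by at most $k^{-1/2}$.

Partition the unit sphere into finitely many Borel sets $\Sigma_i$ of diameter at most $\delta$, and choose $u_i\in\Sigma_i$. Let
$$
A_i(s)=\{y\ne0:\ y/|y|\in\Sigma_i,\ |y|^d\le1+s/\sqrt k\}.
$$
On the event above, and for large $k$, condition (2) holds when $|y|<1-\delta$ and fails when $|y|>1+\delta$. Every other $y$ with direction in $\Sigma_i$ has $|S(y)-S(u_i)|\le\varepsilon$. Therefore
$$
\sum_i\chi\bigl(A_i(-S(u_i)-\varepsilon)\bigr)\le D_r(0,\chi)\le\sum_i\chi\bigl(A_i(-S(u_i)+\varepsilon)\bigr).\tag{3}
$$

For fixed $s$, the shell between $A_i(0)$ and $A_i(s)$ has $km$-measure $|s|\,\omega(\Sigma_i)\sqrt k$. Hence
$$
k^{-1/2}\bigl(\chi(A_i(s))-\chi(A_i(0))\bigr)\xrightarrow{\ \mathbb P\ }s\,\omega(\Sigma_i).
$$
By monotonicity in $s$, this convergence is uniform on $|s|\le M+\varepsilon$. It therefore applies to the random arguments in (3). On the same event, $\sum_i\omega(\Sigma_i)S(u_i)$ is within $\varepsilon$ of $\int S\,d\omega$. So, for large $k$, with probability at least $1-2\varepsilon$,
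$$
\Bigl|\frac{D_r(0,\chi)-k}{\sqrt k}-W(B(0,1))+\int W(B(u,1))\,\omega(du)\Bigr|\le3\varepsilon .
$$
By Fubini's theorem, $W(B(0,1))-\int W(B(u,1))\,\omega(du)=W(g)$. ∎

For large deviations we need two truncated versions of $F$:
$$
F_r(\nu,x)=\nu\{y:|y-x|\le r,\ \nu(B(y,|y-x|))\le1\},
$$
$$
F_r^\circ(\nu,x)=\nu\{y:|y-x|<r,\ \nu(\bar B(y,|y-x|))<1\}.
$$
Here $\bar B$ is the closed ball. Directly from the definitions,
$$
kF_r^\circ(\chi/k,x)-1\le D_r(x,\chi)\le kF_r(\chi/k,x).\tag{4}
$$

**Lemma 3.5.** *For a compact box $V$, the function $F_r$ is upper semicontinuous and $F_r^\circ$ is lower semicontinuous on $\mathcal M(V)\times V$.*

*Proof.* The mass $\nu(B(y,s))$ is lower semicontinuous in $(\nu,y,s)$, and $\nu(\bar B(y,s))$ is upper semicontinuous. This follows from the portmanteau theorem applied to slightly smaller and slightly larger balls. So the set of triples $(\nu,x,y)$ in the definition of $F_r$ is closed, and the one for $F_r^\circ$ is open. If $(\nu_i,x_i)\to(\nu,x)$, then $\delta_{(\nu_i,x_i)}\otimes\nu_i\to\delta_{(\nu,x)}\otimes\nu$ weakly. Apply the portmanteau theorem once more. ∎

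## 4 Proofs for general dimension

### 4.1 Law of large numbers and fluctuations

Fix an integer $r\ge r_0$. Put $Y_z=k^{-1}|\{x\in\eta\cap Q_z:D_r(x,\eta)>\theta\}|$ and
$$
v=\frac1{m(Q_0)}\sum_z\operatorname{Cov}(Y_0,Y_z),\qquad b=\frac1{m(Q_0)}\sum_z\operatorname{Cov}(Y_0,W(Q_z)).
$$
The field $(Y_z,W(Q_z))$ is stationary, has dependence range at most $4r$, and has all moments bounded uniformly in $k$ and $\theta$. In particular, only the terms with $|z|_\infty\le4r$ contribute to the sums.

**Lemma 4.1.** *Under the assumptions of Theorem 2.1(ii), we have $q_{d,k}(\theta)\to1-\Phi(t)$, $v\to\sigma_d^2(t)$ and $b\to0$. Moreover, $\sigma_d^2(t)>0$ for finite $t$.*

*Proof.* The function $g$ vanishes outside $\bar B(0,2)$, is at least $\frac12$ on $B(0,1)$, and satisfies $\int g\,dm=0$. The Gaussian field $Z(x)=W_\infty(g(\cdot-x))/\tau_d$ has unit variance and correlation function $\rho$, which vanishes outside $B(0,4)$.

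Note that $\theta=k+t_N\tau_d\sqrt k$. Proposition 3.4 and Lemma 3.2 give
$$
q_{d,k}(\theta)=\mathbb P(D(0,\eta)>\theta)\to\mathbb P(Z(0)>t),
$$
and likewise $\mathbb EY_z\to m(Q_0)(1-\Phi(t))$. By Fact 1,
$$
\mathbb EY_0Y_z=\int_{Q_0}\int_{Q_z}\mathbb P\bigl(D_r(x,\eta\cup\{y\})>\theta,\ D_r(y,\eta\cup\{x\})>\theta\bigr)\,m(dy)\,m(dx)+O(1/k).
$$
By Proposition 3.4 and Fact 2, the integrand tends to $\mathbb P(Z(x)>t,Z(y)>t)$. Dominated convergence yields
$$
v\to\int\operatorname{Cov}\bigl(\mathbf 1\{Z(0)>t\},\mathbf 1\{Z(x)>t\}\bigr)\,m(dx).
$$
This equals $\sigma_d^2(t)$, since the derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner.

Similarly,
$$
\mathbb E\,Y_0W(Q_z)=\int_{Q_0}\mathbb E\bigl[\mathbf 1\{D_r(x,\eta)>\theta\}\,W(Q_z)\bigr]\,m(dx)+O(k^{-1/2}).
$$
As $W(Q_z)$ is bounded in $L^2$, the integrand is bounded and tends to
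$$
\mathbb E\bigl[\mathbf 1\{Z(x)>t\}\,W_\infty(Q_z)\bigr]=\frac{\phi(t)}{\tau_d}\int_{Q_z}g(y-x)\,m(dy).
$$
These limits sum to zero over $z$, so $b\to0$.

For finite $t$, Mehler's expansion in Hermite polynomials gives
$$
\sigma_d^2(t)=\phi(t)^2\sum_{i\ge1}\frac{\mathrm{He}_{i-1}(t)^2}{i!}\int\rho^i\,dm .
$$
The term $i=1$ vanishes. The Fourier transform $\hat\rho$ is a positive multiple of $|\hat g|^2$. It is integrable, and it is positive almost everywhere because $\hat g$ is analytic and not identically zero. For $i\ge2$, the integral $\int\rho^i\,dm$ is a positive multiple of the convolution $\hat\rho^{*i}(0)$, so it is positive. The polynomials $\mathrm{He}_1(t)=t$ and $\mathrm{He}_2(t)=t^2-1$ have no common zero. Hence $\sigma_d^2(t)>0$. ∎

*Proof of Theorem 2.1.* **Law of large numbers.** Let $\xi'$ consist of $N-1$ independent uniform points in $\Lambda$. Then
$$
\mathbb E\mathcal O_N=\frac1n\int_\Lambda\mathbb P(D(x,\xi')>\theta)\,m(dx).
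$$
Fix $r\ge r_0$. For all but a vanishing fraction of $x\in\Lambda$, the ball $B(x,2r)$ lies in $\Lambda$. For such $x$, the restrictions of $\xi'$ and $\eta$ to the ball are within total variation distance $2(2r)^d/n$. This follows from the bound $d_{TV}(\mathrm{Bin}(N,u),\mathrm{Poi}(Nu))\le u$ of [3]. Lemma 3.2 now gives
$$
\limsup_N|\mathbb E\mathcal O_N-q_{d,k}(\theta)|\le Ce^{-ar^d},
$$
and $r$ is arbitrary.

Proposition 3.3 with $r=r_0$ gives $\|\mathcal O_N\|_\kappa^\circ\le C_\kappa n^{-1/2}$ for every even $\kappa$ and all large $N$. This proves convergence in probability and boundedness of $s_N$. If $n\ge N^\varepsilon$, take $\kappa>2/\varepsilon$ and apply the Borel–Cantelli lemma.

**Reduction to two cases.** Since $0\le d_{\rm in}\le\alpha_dk$, for constant $k$ only finitely many values of $\theta$ need to be distinguished. Passing to subsequences, we may therefore assume that either $k$ and $\theta$ are constant, or the assumptions of (ii) hold. In both cases $(v,b)$ has a limit $(v_r,b_r)$ for each $r$. In the second case this limit is $(\sigma_d^2(t),0)$.

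**The interior of the cube.** Fix $r$ and $\varepsilon\in(0,\frac14)$. Let $A$ be the union of the cubes $Q_z$ contained in $[\varepsilon L,(1-\varepsilon)L]^d$. Let $U$ be the union of the cubes whose index is within sup-distance $2r$ of $\mathcal I(A)$. For large $N$ we have $U\subset\Lambda$. Both $m(A)/n$ and $m(U)/n$ tend to $u=(1-2\varepsilon)^d$.

The variable $T_r(A)$ is a function of $\xi\cap U$, and the same function of $\eta\cap U$ is $T'=\sum_{z\in\mathcal I(A)}Y_z$. Consider the vector
$$
\Bigl(\frac{T'-\mathbb ET'}{\sqrt n},\ \frac{W(U)}{\sqrt n}\Bigr),\qquad\text{where}\quad \frac{W(U)}{\sqrt n}=\frac{\eta(U)-km(U)}{\sqrt N}.
$$
By finite-range dependence and the moment bounds, its joint cumulants of order $i$ are $O(n^{1-i/2})$. Its covariance matrix tends to $u\begin{pmatrix}v_r&b_r\\ b_r&1\end{pmatrix}$. So it converges in law, with all moments, to a centred Gaussian vector $(\zeta_1,\zeta_2)$ with this covariance.

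The densities in Lemma 3.1 are bounded. Hence, for continuous $f$ of polynomial growth,
$$
\mathbb Ef\Bigl(\frac{T_r(A)-\mathbb ET'}{\sqrt n}\Bigr)\to\mathbb E\Bigl[f(\zeta_1)\,(1-u)^{-1/2}e^{-\zeta_2^2/(2(1-u))}\Bigr].
$$
The weight on the right changes the law of $\zeta_2$ to $\mathcal N(0,u(1-u))$. It does not affect the independent variable $\zeta_1-b_r\zeta_2$, which has variance $u(v_r-b_r^2)$. Thus $(T_r(A)-\mathbb ET_r(A))/\sqrt n$ converges, with all moments, to $\mathcal N(0,uv_r-u^2b_r^2)$. In particular it converges in the $2$-Wasserstein distance.

**Removing the truncations.** For large $N$, the set $\Lambda\setminus A$ meets at most $C\varepsilon n$ cubes. Proposition 3.3 gives
$$
n^{-1/2}\,\|n\mathcal O_N-T_r(A)\|_2^\circ\le C\bigl(\sqrt{\varepsilon r^d}+e^{-ar^d}\bigr).
$$
Let $N\to\infty$ and then $\varepsilon\to0$. The upper limit of the $2$-Wasserstein distance between $\sqrt n(\mathcal O_N-\mathbb E\mathcal O_N)$ and $\mathcal N(0,v_r-b_r^2)$ is then at most $Ce^{-ar^d}$. Consequently,
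$$
\limsup_N\bigl|s_N-(v_r-b_r^2)^{1/2}\bigr|\le Ce^{-ar^d}.
$$
Letting $r\to\infty$ proves the normal approximation and shows that $s_N^2\to\lim_r(v_r-b_r^2)$. Lemma 4.1 supplies the remaining claims of (ii). ∎

### 4.2 Rare overloads

In this subsection $\gamma>0$ is fixed and $k\to\infty$. Given $r\ge r_0$, let $\Lambda_j$ be the set of points of $\Lambda$ with exactly $j$ coordinates within distance $2r$ of $\{0,L\}$. Then $m(\Lambda_j)\le C_rL^{d-j}$. Put $P_j=[0,2r]^j\times\{0\}^{d-j}$ and
$$
\pi_j=\sup_{x\in P_j}\mathbb P\bigl(D_r(x,\eta\cap K_j)>\gamma k\bigr).
$$

Suppose that $L\ge8r$. For $x\in\Lambda_j$, an isometry maps $x$ to some $x'\in P_j$ and $\Lambda\cap B(x,2r)$ to $K_j\cap B(x',2r)$. Apply Fact 1, and then Lemma 3.1 on each half of $\Lambda$ as in the proof of Proposition 3.3. This gives $\mathbb ET_r(\Lambda_j)\le C_rL^{d-j}\pi_j$. Together with Lemma 3.2, we obtain
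$$
\mathbb E[N\mathcal O_N]\le CNe^{-akr^d}+C_r\sum_{j=0}^dkL^{d-j}\pi_j.\tag{5}
$$

**Proposition 4.2.** *Let $0\le j\le d$ and $0\le h<\infty$.*

*(a) If $\gamma>G_j(h)$, then for each $r\ge r_0$ there is $\delta>0$ such that $\pi_j\le e^{-k(h+\delta)}$ for large $k$.*

*(b) Suppose that $\gamma<G_j(h)$, and that either $h=0$ or $\liminf k^{-1}\log L^{d-j}\ge h$. Then there is $\delta>0$ such that $\mathcal O_N\ge\delta L^{-j}e^{-kh}$ whp.*

*Proof.* (a) Let $V=K_j\cap[-4r,4r]^d$ and
$$
\mathcal C=\{\nu\in\mathcal M(V):F_r(\nu,x)\ge\gamma\text{ for some }x\in P_j\}.
$$
This set is closed, by Lemma 3.5 and compactness of $P_j$. By (4), $\pi_j\le\mathbb P(\eta|_V/k\in\mathcal C)$.

Suppose that some $\nu\in\mathcal C$ had $H_V(\nu)\le h$. Extending it by $m$ on $K_j\setminus V$ would give $G_j(h)\ge\gamma$, a contradiction. Since $H_V$ has compact level sets, $\inf_{\mathcal C}H_V>h$. Fact 3 proves (a).

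(b) Choose $\nu$ and $x$ with $H(\nu)\le h$ and $F(\nu,x)>\gamma$. For $0<s<1$, define the dilation $\nu_s(A)=s^d\nu(A/s)$. It satisfies $H(\nu_s)=s^dH(\nu)$. Since $\nu$ gives no mass to spheres,
$$
\nu_s\bigl\{y:\nu_s(\bar B(y,|y-sx|))<1\bigr\}\ge s^dF(\nu,x).
$$
So we can fix $s<1$, $r<\infty$ and $\gamma'>\gamma$ with $F_r^\circ(\nu_s,sx)>\gamma'$.

Take $R>|x|+2r+1$ and $V=K_j\cap[-R,R]^d$. Let $\nu'$ be the restriction of $(1-\varepsilon)\nu_s+\varepsilon m$ to $V$. By convexity, $H_V(\nu')\le s^dh$. By Lemma 3.5, $F^\circ_r(\nu',sx)>\gamma'$ for small $\varepsilon>0$.

The same lemma gives an open neighbourhood $\mathcal U$ of $\nu'$ and a relatively open neighbourhood $O\subset V\cap B(sx,1)$ of $sx$ such that $F_r^\circ>\gamma'$ on $\mathcal U\times O$. Since $\nu'(O)>0$, we may shrink $\mathcal U$ so that all its elements give $O$ mass greater than some $\delta'>0$.

Let $E_k=\{\eta|_V/k\in\mathcal U\}$. On this event $O$ contains at least $\delta'k$ points. By (4), for large $k$ each of them has $D_r(\cdot,\eta\cap K_j)>\gamma k$. Fact 3 gives $\mathbb P(E_k)\ge e^{-k(s^dh+o(1))}$. If $h=0$, then $\nu'=m|_V$ and $\mathbb P(E_k)\to1$.

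Now place $w\asymp L^{d-j}$ disjoint copies of $V$ in $\Lambda\cap\{x_1\le L/2\}$, translating only in the last $d-j$ coordinates. Under $\eta$, the corresponding copies of $E_k$ are independent. If $h>0$, the assumption on $L$ gives $w\,\mathbb P(E_k)\to\infty$. In either case, at least $w\,\mathbb P(E_k)/2$ copies occur whp. By Lemma 3.1, the same holds under $\xi$. Each copy that occurs contributes at least $\delta'k$ overloaded servers. Since $N\asymp kL^d$, the claim follows. ∎

### 4.3 The overload threshold

Write $\Delta_N=\max_id_{\rm in}(i)$. Then $\mathcal O_N=0$ if and only if $\Delta_N\le\gamma k$.

*Proof of Theorem 2.2(i).* First let $c>0$, and put $h_j=(d-j)/(cd)$. Then $L^{d-j}\le e^{k(h_j+o(1))}$, with equality when $c<\infty$.

If $\gamma>\Gamma_d(c)$, choose $r$ so large that $Ne^{-akr^d}\to0$. By Proposition 4.2(a), the right side of (5) tends to zero, so $\Delta_N\le\gamma k$ whp. If $\gamma<\Gamma_d(c)$, then $\gamma<G_j(h_j)$ for some $j$. Proposition 4.2(b) then gives $\Delta_N>\gamma k$ whp.

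For $c=0$ we prove more: there is $c_0>0$ such that
$$
\Delta_N=\alpha_dk\quad\text{whp, whenever }k\le c_0\log N.\tag{6}
$$
We use the cluster configuration of [1]. Choose unit vectors $u_1,\dots,u_{\alpha_d}$ and $\delta\in(0,\frac14)$ such that all pairwise distances exceed $1+4\delta$. Suppose that $B(0,\delta)$ contains exactly one point $x$, that each $B(u_i,\delta)$ contains exactly $k$ points, and that $B(0,3)$ contains no others. For $y$ in a cluster, $B(y,|y-x|)$ contains only points of that cluster. So $x$ has in-degree at least $\alpha_dk$.

Under $\eta$, this configuration has probability
$$
e^{-3^dk}\,k\delta^d\Bigl(\frac{(k\delta^d)^k}{k!}\Bigr)^{\alpha_d}\ge e^{-Ck}.
$$
Half of $\Lambda$ contains at least $aN/k$ disjoint balls of radius $3$. If $k\le(\log N)/(2C)$, then whp one of them carries the configuration. Lemma 3.1 transfers this to $\xi$ and proves (6). ∎

*Proof of Theorem 2.2(ii).* Part (i) and (6) show that $\Gamma_d=\alpha_d$ on $[0,c_0]$. Monotonicity then follows from the definition.

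For continuity, let $c_i\to c$ in $[0,\infty]$. By part (i), we can choose $N_i\uparrow\infty$ and $k_i=o(N_i)$ with $k_i/\log N_i\to c$ and $\Delta_{N_i}/k_i-\Gamma_d(c_i)\to0$ in probability. Applying part (i) along this sequence gives $\Gamma_d(c_i)\to\Gamma_d(c)$.

It remains to study the $\beta_j$. For $\nu=m|_{K_j}$ we have $F(\nu,x)=m(E)$, where
$$
E=\{y\in K_j:m(B(y,|y-x|)\cap K_j)\le1\}.
$$
For $y\in K_j$ we have $m(B(y,s)\cap K_j)\ge(s/2)^d$. So $E$ is a compact subset of $\bar B(x,2)$, and it depends only on $K_j\cap B(x,4)$. It follows that $1=\beta_0\le\beta_1\le\dots\le\beta_d=\Gamma_d(\infty)$. By Lemma 3.5, the supremum $\beta_d$ is attained at some $x\in[0,4]^d$.

Take $j=1$ and $x=(\frac32,0,\dots,0)$. Then $E$ contains $B(x,1)$. It also contains a neighbourhood of $y=(\frac12,0,\dots,0)$, because $m(B(y,1)\cap K_1)<1$. Hence $\beta_1>1$.

For $d=1$, Section 5 shows directly that $\beta_1=\frac32<2=\alpha_1$. Let $d\ge2$ and $j=d$, and let $x$ attain $\beta_d$. We first cover $E$ by $\alpha_d$ balls, adapting the greedy argument used in [7, 1] to bound in-degrees.

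Fix $\varepsilon>0$ and choose points $y_1,y_2,\dots$ of $E\setminus\{x\}$ as follows. At each step, consider the points whose direction from $x$ makes an angle greater than $60^\circ$ with all directions already chosen. Among them, take one whose distance from $x$ is within $\varepsilon$ of the supremum. The procedure stops after at most $\alpha_d$ steps. Put $B_i=B(y_i,|y_i-x|)$.

For $z\in E\setminus\{x\}$, let $i$ be the first index for which the angle between $z-x$ and $y_i-x$ is at most $60^\circ$. Then $|z-x|\le|y_i-x|+\varepsilon$. If $|z-x|<|y_i-x|$, the cosine rule gives $z\in B_i$. Hence $m(E\setminus\bigcup_iB_i)\le C\varepsilon$. Letting $\varepsilon\to0$ and using compactness, we find $y_1,\dots,y_{\alpha_d}\in E$, possibly with repetitions, such that $m(E\setminus\bigcup_iB_i)=0$.

Each set $B_i\cap K_d$ has measure at most one. If $m(E)\ge\alpha_d$, these sets must all have measure one and be disjoint up to null sets. Since $\alpha_d\ge3$, two of the unit vectors $u_i=(y_i-x)/|y_i-x|$ are not opposite, say $u_1$ and $u_2$. For small $s>0$, the point $x+s(u_1+u_2)$ lies in the open set $B_1\cap B_2$, and it lies in $K_d$ by convexity. Thus $B_1\cap B_2\cap K_d$ has positive measure, a contradiction. So $\beta_d<\alpha_d$. ∎

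*Proof of Theorem 2.3.* (i) Let $I_*$ be the stated minimum. Since $c<\infty$, we have $k^{-1}\log L\to1/(cd)\in(0,\infty]$.

If $0\le h<I_j(\gamma)$, continuity gives $\gamma'<\gamma$ with $h<I_j(\gamma')$. Then $G_j(h)\le\gamma'<\gamma$, and Proposition 4.2(a) applies. Together with $\pi_j\le1$, this shows that $\limsup k^{-1}\log\pi_j\le-I_j(\gamma)$. Divide (5) by $N\asymp kL^d$ and take $r$ arbitrarily large. We obtain $\limsup k^{-1}\log\mathbb E\mathcal O_N\le-I_*$, and Markov's inequality gives the upper bound.

For the lower bound, suppose first that $I_*<1/c$. A minimizing $j$ then has $I_j(\gamma)<(d-j)/(cd)$. Proposition 4.2(b) applies to every $h$ strictly between these two numbers, and we let $h\downarrow I_j(\gamma)$. If $I_*\ge1/c$, it is enough that $\mathcal O_N\ge1/N$ whp, which holds by Theorem 2.2.

(ii) The lower bound is Proposition 4.2(b) with $h=0$. For the upper bound, take $r=r_0$. Since $k/\log N\to\infty$, Lemma 3.2 and Proposition 4.2(a) show that whp no server in $\Lambda_0\cup\dots\cup\Lambda_{j-1}$ is overloaded. The number of other servers is binomial with mean at most $CkL^{d-j}$. As $kL^{d-j}\to\infty$, this number is at most $2CkL^{d-j}$ whp. ∎

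## 5 Proofs for one dimension

### 5.1 The threshold and the variance

*Proof of Corollary 2.4.* Here $m$ is half of Lebesgue measure, $\alpha_1=2$, and $\Gamma_1(c)=\max\{G_0(1/c),\beta_1\}$ for $c>0$.

We first compute $\beta_1$. Let $\nu=m|_{[0,\infty)}$. A point $y>x$ is counted by $F(\nu,x)$ exactly when $y\le x+1$, and these points have mass $\frac12$. For $0\le y<x$, the ball $B(y,x-y)$ has mass $\min(x/2,x-y)$. So the counted points to the left of $x$ have mass $x/2$ if $x\le2$, and $\frac12$ otherwise. Hence $\beta_1=\frac32$.

Next let $\nu$ be a measure on $\mathbb R$ with $H(\nu)<\infty$, and take $x=0$. Both half-lines have infinite $\nu$-mass. Let $w$ be the largest number with $\nu((0,4w))=1$. The counted points to the right of $0$ have mass $f_+=\nu((0,2w))$. Apply Jensen's inequality on $(0,2w)$ and on $(2w,4w)$, each of $m$-measure $w$. The positive half-line contributes to $H(\nu)$ at least
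$$
f_+\log f_++(1-f_+)\log(1-f_+)-\log w-1+2w\ \ge\ \tfrac12J(2f_+),
$$
the minimum over $w$ being at $w=\frac12$. The same holds on the left, with mass $f_-$. By convexity,
$$
H(\nu)\ge J(f_++f_-)=J(F(\nu,0)).
$$

Conversely, for $\gamma\in[1,2]$, take the density equal to $\gamma$ on $|y|<1$, to $2-\gamma$ on $1<|y|<2$, and to $1$ elsewhere. It has $H=J(\gamma)$ and $F=\gamma$ at $0$. Hence $G_0(h)=\max\{\gamma\in[1,2]:J(\gamma)\le h\}$. The formula for $\Gamma_1$ follows from $J(2)=\log4$ and $J(\frac32)=\frac12\log\frac{27}{16}$.

Finally, $\lambda=\mu$ gives $t=0$ in Theorem 2.1. Almost everywhere, $g=\frac12$ on $|z|<1$ and $g=-\frac12$ on $1<|z|<2$. So $\rho$ is even and linear between consecutive integers, with values $1,-\frac14,-\frac12,\frac14,0$ at $0,1,2,3,4$. Therefore
$$
\sigma_1^2(0)=\frac1{2\pi}\int_0^4\arcsin\rho(x)\,dx=\frac1{2\pi}\Bigl(\tfrac45A(1)+\tfrac{128}{15}A(\tfrac14)-\tfrac{16}3A(\tfrac12)-4\Bigr),
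$$
where $A(s)=s\arcsin s+\sqrt{1-s^2}$. This is the stated value. ∎

### 5.2 In-degree frequencies

*Proof of Proposition 2.5.* Let $X_{(1)}<\dots<X_{(N)}$ be the order statistics. For $l>i$, node $l$ points to node $i$ exactly when the interval $(X_{(i)},2X_{(l)}-X_{(i)})$ contains at most $k$ servers.

If $N-i\le k$, this holds for all $N-i$ nodes to the right of $i$. Otherwise it holds exactly when $X_{(l)}$ lies in the left half of $(X_{(i)},X_{(i+k+1)})$. Given $X_{(1)},\dots,X_{(i)}$ and $X_{(i+k+1)}$, the $k$ servers in this interval are distributed as independent uniform points. So the number of edges arriving from the right is $\mathrm{Bin}(k,\frac12)$, and it is independent of the number arriving from the left. The left side is symmetric. Summing over $i$ gives the formula. ∎

## 6 Numerical results

The constant $\tau_d$ is a one-dimensional integral. Put $\psi_d(s)=\omega\{u:u_1>s/2\}$, so that $g(z)=\mathbf 1\{|z|<1\}-\psi_d(|z|)$ for $z\ne0$. Then
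$$
\tau_d^2=1-2d\int_0^1\psi_d(s)s^{d-1}\,ds+d\int_0^2\psi_d(s)^2s^{d-1}\,ds .
$$

| $d$ | $\psi_d(s)$ for $0<s<2$ | $\tau_d^2$ | $1.645\,\tau_d$ |
|---|---|---|---|
| 1 | $1/2$ | $1/2$ | $1.16$ |
| 2 | $\arccos(s/2)/\pi$ | $\frac16+\frac{\sqrt3}\pi-\frac2{\pi^2}\approx0.515$ | $1.18$ |
| 3 | $(2-s)/4$ | $23/40$ | $1.25$ |

For example, in the plane with $k\to\infty$ and $k=o(N)$, a relative spare capacity $\mu/\lambda-1=1.18\,p/\sqrt k$ leaves about five per cent of the servers overloaded in the limit.

## 7 Conclusions and future work

For $k\to\infty$ with $k=o(N)$, spare capacity of order $p/\sqrt k$ protects any prescribed proportion, less than one, of the servers. For fixed $p$, protecting all of them requires a margin that does not vanish, because of the boundary. Several questions remain.

### 7.1 Finer fluctuations

Theorem 2.1 gives no rate of convergence, and for fixed $\lambda<\mu$ and $k\to\infty$ its Gaussian limit is degenerate. We have not found the true scale of the fluctuations in that regime, or the behaviour exactly at the threshold of Theorem 2.2.

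### 7.2 The variational problem

We have computed $\Gamma_d$ only for $d=1$. For $d\ge2$, we do not know whether the $\beta_j$ are strictly increasing, or whether the functions $I_j$ are continuous below $\alpha_d$. Continuity would remove the exceptional values of $\gamma$ in Theorem 2.3(i).
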